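\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\def\bbO{\mathbb{O}}
\def\bbR{\mathbb{R}}
\def\bbX{\mathbb{X}}
\def\cR{\mathcal{R}}
\def\cX{\mathcal{X}}
\def\wtd{\widetilde}
\newcommand{\T}{\mathrm{T}}
\newcommand{\UI}{\mathrm{ui}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{A Short Proof of the Teng--Li Bound on\\ Variations of Orthonormal Basis Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ and $\wtd X$ be orthonormal basis matrices of two $k$-dimensional subspaces of $\bbR^n$, and let $D$ be an
$n\times k$ matrix for which $X^{\T}D$ and $\wtd X^{\T}D$ are positive semidefinite and of the same nonzero rank.
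Teng and Li bounded the difference between $X$ and $\wtd X$, up to the freedom that this normalization leaves in $X$,
by the sines of the canonical angles between the subspaces. Their proof relies on Wedin's theorem and on several
perturbation bounds for polar factors. We give a short, self-contained proof that needs none of these and works directly
with two matrix identities. It treats all unitarily invariant norms at once, and its constants are smaller than
those of Teng and Li in every case, including their refinements for the spectral and Frobenius norms.
\end{abstract}

\medskip
{\small
{\bf Key words.} Orthonormal basis matrix, canonical angle, unitarily invariant norm, Sylvester equation.

\medskip
{\bf Mathematics subject classifications (2010).} 15A45, 65F35
}

\section{Introduction}\label{sec:intro}
Several models of subspace learning lead to a problem of the form
\begin{equation}\label{eq:opt}
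\max_{X\in\bbO^{n\times k}}\ \phi(X)+\psi(X)\tr(X^{\T}D),\qquad
\bbO^{n\times k}:=\{X\in\bbR^{n\times k}\,:\,X^{\T}X=I\},
\end{equation}
in which $D\in\bbR^{n\times k}$ is given, while $\phi$ and $\psi>0$ depend only on the column space of $X$
\cite{luli:2024,wazl:2023}. Every maximizer satisfies $X^{\T}D\succeq0$ \cite[Theorem~3.1]{luli:2024}, and the
self-consistent-field iterations used for \eqref{eq:opt} impose this condition on their iterates. Convergence results for
such iterations are usually stated for column spaces. Passing from column spaces to the iterates themselves raises
the following question.
\begin{equation}\label{eq:question}
\framebox{\parbox{0.8\textwidth}{Suppose that $X,\wtd X\in\bbO^{n\times k}$ span $\cX$ and $\wtd\cX$, and that
$X^{\T}D\succeq0$ and $\wtd X^{\T}D\succeq0$ have the same rank $r\ge1$. In terms of the angles between $\cX$ and $\wtd\cX$,
how close is $\wtd X$ to an orthonormal basis matrix $Y$ of $\cX$ with $Y^{\T}D\succeq0$?}}
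\end{equation}

Teng and Li \cite[Theorem~3.1]{teli:2025} answered \eqref{eq:question} for every unitarily invariant norm.
They introduce a third basis matrix $\widehat X$, which spans $\wtd\cX$ and is close to $X$, and compare the polar factors of
$X^{\T}D$ and $\widehat X^{\T}D$. For $r=k$ they invoke the perturbation bound of R.-C.~Li \cite{li:1995}. For $r<k$ the
canonical polar factors are only partial isometries. They then invoke three further bounds (see W.~Li and Sun \cite{lisu:2003}),
for general, Frobenius and spectral norms respectively, and use Wedin's theorem \cite{wedi:1972} for the null spaces.
The argument for $r=k$ was reused in \cite[Theorem~4.1]{li:2026}, for the Frobenius norm and with one subspace equal to the
column space of $D$. The constant that we obtain for $r=k$ already occurs there, but it multiplies a quantity defined by a
trace deficit rather than the sines of the angles. We know of no other proof of the Teng--Li theorem.

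The purpose of this paper is to prove the whole theorem directly, with smaller constants. The proof rests on the two
identities \eqref{eq:key}. Their sum is a Sylvester equation for $I-X^{\T}\wtd X$, which controls $\wtd X-X$ on the range of
$X^{\T}D$. Taken separately, they control $\wtd X-X$ on the null space of $X^{\T}D$, once the freedom in $X$ has been used.
Only two elementary lemmas are needed, and each is proved in a few lines.

Both lemmas are known, and two ideas are borrowed. Comparing polar factors through a Sylvester equation is the method of
\cite{li:1995}, and choosing $Y$ by two alignments of bases follows \cite[section~3.2]{teli:2025}. The simplification comes
from three observations. First, the Sylvester equation can be written for the nonorthogonal matrix $X^{\T}\wtd X$, and then
the sines appear on its right-hand side, so that no third basis is needed. Second, only one of its two coefficients has to
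be definite, so that partial isometries never have to be compared. Third, the alignment conditions are symmetric in $X$ and
$\wtd X$, so that we may work throughout with the better conditioned of the two.

{\bf Notation.}
We write $I$ for an identity matrix whose size is clear from the context, $\cR(B)$ for the column space of $B$, and
$\|B\|_2$ and $\|B\|_{\tr}$ for its spectral and trace norms. The relation $A\succeq B$, or $B\preceq A$, says that $A$ and $B$ are
symmetric and $A-B$ is positive semidefinite.

\section{Preliminaries}\label{sec:prelim}
As in \cite{teli:2025}, a unitarily invariant norm $\|\cdot\|_{\UI}$ is a fixed symmetric gauge function of the singular
values, padded with zeros, and so applies to matrices of different sizes. We use the standard properties \cite{stsu:1990}
\begin{gather}
\|B^{\T}\|_{\UI}=\|B\|_{\UI},\qquad \|ABC\|_{\UI}\le\|A\|_2\|B\|_{\UI}\|C\|_2, \notag\\
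B^{\T}B\preceq F^{\T}F\quad\Longrightarrow\quad\|B\|_{\UI}\le\|F\|_{\UI}. \label{eq:mono}
\end{gather}

\subsection{Canonical angles and aligned bases}
Let $X,\wtd X\in\bbO^{n\times k}$, $\cX=\cR(X)$ and $\wtd\cX=\cR(\wtd X)$. The canonical angles between $\cX$ and $\wtd\cX$ are
the arccosines of the singular values of $X^{\T}\wtd X$, and $\Theta(\cX,\wtd\cX)$ is the diagonal matrix that they form. Put
\begin{equation}\label{eq:CS}
C=X^{\T}\wtd X,\qquad S=(I-XX^{\T})\wtd X,\qquad \wtd S=(I-\wtd X\wtd X^{\T})X.
\end{equation}
Since $S^{\T}S=I-C^{\T}C$ and $\wtd S^{\T}\wtd S=I-CC^{\T}$,
\begin{equation}\label{eq:sin}
\|S\|_{\UI}=\|\wtd S\|_{\UI}=\|\sin\Theta(\cX,\wtd\cX)\|_{\UI}.
\end{equation}

We call $N,\wtd N\in\bbO^{m\times p}$ {\em aligned\/} if $N^{\T}\wtd N\succeq0$. This relation is symmetric. Any pair can be
aligned by multiplying either member on the right by an orthogonal matrix: if $N^{\T}\wtd N=U_1\Lambda U_2^{\T}$ is a singular
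value decomposition, then $NU_1U_2^{\T}$ and $\wtd N$ are aligned. The next estimate is well known; see, e.g.,
\cite[Lemma~4.1]{zhli:2015}.

\begin{lemma}\label{lm:align}
If $N,\wtd N\in\bbO^{m\times p}$ are aligned, then $\|\wtd N-N\|_{\UI}\le\sqrt2\,\|(I-NN^{\T})\wtd N\|_{\UI}$.
\end{lemma}

\begin{proof}
Let $M=N^{\T}\wtd N$ and $F=(I-NN^{\T})\wtd N$. As $0\preceq M\preceq I$, we have
$(\wtd N-N)^{\T}(\wtd N-N)=2(I-M)\preceq2(I-M^2)=2F^{\T}F$. Now use \eqref{eq:mono}.
\end{proof}

\subsection{Sylvester equation}
The second lemma is a special case of a bound of Davis and Kahan \cite[section~5]{daka:1970}.

\begin{lemma}\label{lm:sylv}
If $H\succeq\alpha I$ and $\wtd H\succeq\beta I$ with $\alpha>0$ and $\beta\ge0$, and if $HG+G\wtd H=R$, then
$\|G\|_{\UI}\le\|R\|_{\UI}/(\alpha+\beta)$.
\end{lemma}

\begin{proof}
With $\gamma=\|\wtd H\|_2$ we have $G=(H+\gamma I)^{-1}[R+G(\gamma I-\wtd H)]$, and therefore
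$(\alpha+\gamma)\|G\|_{\UI}\le\|R\|_{\UI}+(\gamma-\beta)\|G\|_{\UI}$.
\end{proof}

\section{Main result}\label{sec:main}
Let $D\in\bbR^{n\times k}$ and $X,\wtd X\in\bbO^{n\times k}$ satisfy
\begin{equation}\label{eq:hyp}
\cR(X)=\cX,\quad A:=X^{\T}D\succeq0,\qquad \cR(\wtd X)=\wtd\cX,\quad \wtd A:=\wtd X^{\T}D\succeq0.
\end{equation}
Denote the eigenvalues of $A$ by $\sigma_1\ge\dots\ge\sigma_k$ and those of $\wtd A$ by
$\tilde\sigma_1\ge\dots\ge\tilde\sigma_k$. Let $r=\rank(A)$, and choose $[V_1,V_2]\in\bbO^{k\times k}$ with
\[
AV_1=V_1\Sigma_1,\qquad AV_2=0,\qquad \Sigma_1=\diag(\sigma_1,\dots,\sigma_r).
\]
Define $\wtd V_1$, $\wtd V_2$ and $\wtd\Sigma_1$ from $\wtd A$ in the same way. Following \cite{teli:2025}, set
\begin{equation}\label{eq:set}
\bbX=\left\{XV_1V_1^{\T}+XV_2WV_2^{\T}\,:\,W\in\bbO^{(k-r)\times(k-r)}\right\},
\end{equation}
which is $\{X\}$ if $r=k$. Each $Y\in\bbX$ is $X$ times an orthogonal matrix, and
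$Y^{\T}D=(V_1V_1^{\T}+V_2W^{\T}V_2^{\T})A=A$. In fact $\bbX$ contains all the matrices $Y$ admitted in
\eqref{eq:question} \cite{wazl:2023}, but we shall not need this.

\begin{theorem}\label{thm:main}
Let $D\in\bbR^{n\times k}$ and $X,\wtd X\in\bbO^{n\times k}$ satisfy \eqref{eq:hyp}, with
$\rank(A)=\rank(\wtd A)=r\ge1$. Then there is a $Y\in\bbX$ such that, for every unitarily invariant norm,
\begin{equation}\label{eq:main}
\|\wtd X-Y\|_{\UI}\le\eta_0\,\|\sin\Theta(\cX,\wtd\cX)\|_{\UI},
\end{equation}
where
\begin{equation}\label{eq:eta0}
\eta_0=\begin{cases}
1+\dfrac{2\,\|D\|_2}{\sigma_k+\tilde\sigma_k}, &\mbox{if $r=k$},\\[1em]
1+\dfrac{(2+2\sqrt2)\,\|D\|_2}{\max\{\sigma_r,\tilde\sigma_r\}}, &\mbox{if $r<k$}.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}\label{rk:compare}
We relate Theorem~\ref{thm:main} to the results of \cite{teli:2025}.
\begin{enumerate}[(a)]
\item Put
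\begin{equation}\label{eq:munu}
\mu=\frac{\|D\|_2}{\max\{\sigma_r,\tilde\sigma_r\}},\qquad \nu=\frac{2\,\|D\|_2}{\sigma_r+\tilde\sigma_r}\ge\mu.
\end{equation}
Under the same hypotheses, \cite[Theorem~3.1]{teli:2025} asserts that
$\min_{Y\in\bbX}\|\wtd X-Y\|_{\UI}\le\eta\,\|\sin\Theta(\cX,\wtd\cX)\|_{\UI}$ with
\[
\eta=\begin{cases}
\sqrt2\,(1+\nu), &\mbox{$r=k$, any norm},\\
\sqrt2\,(1+\nu)+(2\sqrt2+4)\mu, &\mbox{$r<k$, any norm},\\
\sqrt2\,(1+\nu)+4\mu, &\mbox{$r<k$, Frobenius norm},\\
\sqrt2+\sqrt{2\nu^2+4\mu^2}+4\mu, &\mbox{$r<k$, spectral norm}.
\end{cases}
\]
The first value equals $\sqrt2\,\eta_0$. Each of the other three is at least $\sqrt2+(4+\sqrt2)\mu$, which exceeds
$\eta_0=1+(2+2\sqrt2)\mu$. Thus Theorem~\ref{thm:main} implies all four assertions.

\item Let $\wtd\bbX$ be formed from $\wtd X$ as in \eqref{eq:set}. The theorem applies, with the same $\eta_0$, to every
member of $\wtd\bbX$, and also with the subspaces interchanged. Hence the right-hand side of \eqref{eq:main} bounds the
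Hausdorff distance between $\bbX$ and $\wtd\bbX$.

\item For $r=0$ neither $\eta$ nor $\eta_0$ is defined. In that case $\bbX$ consists of all orthonormal basis matrices of
$\cX$, and Lemma~\ref{lm:align} gives \eqref{eq:main} with the constant $\sqrt2$.
\end{enumerate}
\end{remark}

We now prove Theorem~\ref{thm:main}. Let $C$, $S$, $\wtd S$ be as in \eqref{eq:CS}, and write
$s=\|\sin\Theta(\cX,\wtd\cX)\|_{\UI}$. Because $A$ and $\wtd A$ are symmetric,
\begin{equation}\label{eq:key}
A-C\wtd A=\wtd S^{\T}D,\qquad \wtd A-AC=D^{\T}S.
\end{equation}
The sum of the left-hand sides is $A(I-C)+(I-C)\wtd A$. Hence $G:=V_1^{\T}(I-C)$ satisfies
\[
\Sigma_1G+G\wtd A=V_1^{\T}(\wtd S^{\T}D+D^{\T}S).
\]
Moreover $(\wtd X-X)V_1=\wtd XG^{\T}-\wtd SV_1$. So \eqref{eq:sin} and Lemma~\ref{lm:sylv} give
\begin{equation}\label{eq:range}
\|(\wtd X-X)V_1\|_{\UI}\le s+\|G\|_{\UI}\le\left(1+\frac{2\,\|D\|_2}{\sigma_r+\tilde\sigma_k}\right)s.
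\end{equation}
This holds for every pair that satisfies \eqref{eq:hyp} with $A\ne0$; in particular, $\tilde\sigma_k$ may be zero.

\subsection{Case $r=k$}
Here $V_1$ is an orthogonal matrix, and \eqref{eq:range} is \eqref{eq:main} with $Y=X$.

\subsection{Case $r<k$}
Choose the orthonormal basis matrix $\wtd V_2$ of the null space of $\wtd A$ to be aligned with $V_2$. Then choose $W$ so that
$XV_2W$ is aligned with $\wtd X\wtd V_2$, and let $Y$ be the corresponding member of $\bbX$, for which $YV_2=XV_2W$.
These choices do not depend on the norm. Since $\cR(Y)=\cX$ and $Y^{\T}D=A$, we may rename $Y$ as $X$. It remains to prove
$\|\wtd X-X\|_{\UI}\le\eta_0s$ under the additional assumptions
\begin{equation}\label{eq:aligned}
V_2^{\T}\wtd V_2\succeq0,\qquad (XV_2)^{\T}(\wtd X\wtd V_2)\succeq0.
\end{equation}
Neither the assumptions nor this claim change when the symbols with and without a tilde are interchanged.
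We may therefore suppose that $\sigma_r\ge\tilde\sigma_r$, so that $\mu=\|D\|_2/\sigma_r$ in \eqref{eq:munu}.

Multiply both identities in \eqref{eq:key} by $\Sigma_1^{-1}V_1^{\T}$ on the left and by $\wtd V_2$ on the right.
As $\wtd A\wtd V_2=0$ and $S=(I-XX^{\T})S$, we obtain
\begin{equation}\label{eq:null}
V_1^{\T}\wtd V_2=\Sigma_1^{-1}V_1^{\T}\wtd S^{\T}D\wtd V_2,\qquad V_1^{\T}C\wtd V_2=-Z^{\T}S\wtd V_2,
\end{equation}
where $Z=(I-XX^{\T})DV_1\Sigma_1^{-1}$. Lemma~\ref{lm:align} and the first equation in \eqref{eq:null} give
\begin{equation}\label{eq:first}
\|\wtd V_2-V_2\|_{\UI}\le\sqrt2\,\|V_1^{\T}\wtd V_2\|_{\UI}\le\sqrt2\,\mu s.
\end{equation}
By the second equation in \eqref{eq:null},
\[
F:=(I-XV_2V_2^{\T}X^{\T})\wtd X\wtd V_2=S\wtd V_2+XV_1V_1^{\T}C\wtd V_2=S\wtd V_2-XV_1Z^{\T}S\wtd V_2.
\]
Since $X^{\T}S=0$, we have $F^{\T}F=(S\wtd V_2)^{\T}(I+ZZ^{\T})(S\wtd V_2)$. Since $X^{\T}Z=0$, we have
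\[
1+\|Z\|_2^2=\|XV_1+Z\|_2^2=\|DV_1\Sigma_1^{-1}\|_2^2\le\mu^2.
\]
Thus Lemma~\ref{lm:align} and \eqref{eq:mono} give
\begin{equation}\label{eq:second}
\|\wtd X\wtd V_2-XV_2\|_{\UI}\le\sqrt2\,\|F\|_{\UI}\le\sqrt2\,\mu s.
\end{equation}
Finally,
\[
\wtd X-X=(\wtd X-X)V_1V_1^{\T}+\wtd X(V_2-\wtd V_2)V_2^{\T}+(\wtd X\wtd V_2-XV_2)V_2^{\T}.
\]
By \eqref{eq:range}, \eqref{eq:first} and \eqref{eq:second}, the three terms have norms at most $(1+2\mu)s$,
$\sqrt2\,\mu s$ and $\sqrt2\,\mu s$. These add up to $\eta_0s$, and Theorem~\ref{thm:main} is proved. \qed

\begin{remark}\label{rk:norank}
Equality of the ranks can be dropped if the bound is expressed through $\sigma_r$ alone. If \eqref{eq:hyp} holds and
$r=\rank(A)\ge1$, then, whatever the rank of $\wtd A$,
\[
\min_{Y\in\bbX}\|\wtd X-Y\|_{\UI}\le(1+\sqrt2)\left(1+\frac{2\,\|D\|_2}{\sigma_r}\right)\|\sin\Theta(\cX,\wtd\cX)\|_{\UI}.
\]
For $r=k$ this follows from \eqref{eq:range}. For $r<k$, replace $X$ by a member of $\bbX$ so that $XV_2$ is aligned with
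$\wtd XV_2$. As $V_1^{\T}CV_2=-GV_2$, Lemma~\ref{lm:align} gives
\[
\|(\wtd X-X)V_2\|_{\UI}\le\sqrt2\,\|SV_2-XV_1GV_2\|_{\UI}\le\sqrt2\,(s+\|G\|_{\UI}),
\]
and \eqref{eq:range} completes the argument.
\end{remark}

\section{Examples}\label{sec:egs}
Two examples, both computable in closed form, limit how far the constants in \eqref{eq:eta0} could be lowered.

\begin{example}\label{eg:full}
Let $n=4$ and $k=r=2$. For $a,b>0$ and $0<\theta<\pi/2$, define $\varphi\in(0,\pi/2)$ by $\tan\varphi=(b/a)\tan\theta$, and take
\[
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad
D=\begin{bmatrix}aI\\ bJ\end{bmatrix},\quad
X=\begin{bmatrix}I\\0\end{bmatrix},\quad
\wtd X=\begin{bmatrix}\cos\theta\,I\\ \sin\theta\,I\end{bmatrix}(\cos\varphi\,I+\sin\varphi\,J).
\]
Then $A=aI$, $\wtd A=(a^2\cos^2\theta+b^2\sin^2\theta)^{1/2}I$, and both canonical angles equal $\theta$. From
$(\wtd X-X)^{\T}(\wtd X-X)=2(1-\cos\theta\cos\varphi)I$ we find, in every unitarily invariant norm,
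\[
\lim_{\theta\to0}\frac{\|\wtd X-X\|_{\UI}}{\|\sin\Theta(\cX,\wtd\cX)\|_{\UI}}=\frac{\sqrt{a^2+b^2}}{a}=\frac{\|D\|_2}{\sigma_k},
\qquad \lim_{\theta\to0}\eta_0=1+\frac{\|D\|_2}{\sigma_k}.
\]
Letting $b/a\to\infty$ shows that the factor $2$ in the first line of \eqref{eq:eta0} is best possible.
\end{example}

\begin{example}\label{eg:deficient}
Let $n=3$, $k=2$, $r=1$ and $0<\alpha<\pi/2$. Take
\[
D=\begin{bmatrix}1&0\\0&0\\0&0\end{bmatrix},\qquad
X=\begin{bmatrix}\sin\alpha&0\\-\cos\alpha&0\\0&1\end{bmatrix},\qquad \wtd X=QX,
\]
where $Q$ is the rotation through a small angle $\varphi>0$ about the first coordinate axis. Then
$A=\wtd A=\diag(\sin\alpha,0)$. The plane $\cX$ has the normal $[\cos\alpha,\sin\alpha,0]^{\T}$, so the only nonzero canonical
angle $\theta$ satisfies $\sin(\theta/2)=\sin\alpha\,\sin(\varphi/2)$. Of the two members of $\bbX$, the nearer to $\wtd X$ is
$X$, and the singular values of $\wtd X-X$ are $2\sin(\varphi/2)$ and $2\cos\alpha\,\sin(\varphi/2)$. Hence
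\[
\lim_{\varphi\to0}\frac{\min_{Y\in\bbX}\|\wtd X-Y\|_{\tr}}{\|\sin\Theta(\cX,\wtd\cX)\|_{\tr}}
=\frac{1+\cos\alpha}{\sin\alpha}=(1+\cos\alpha)\,\mu.
\]
Letting $\alpha\to0$ shows that the factor $2+2\sqrt2$ in the second line of \eqref{eq:eta0} cannot be replaced by a number
below $2$ if the bound is to hold in all unitarily invariant norms.
\end{example}

\section{Concluding remarks}\label{sec:concl}
We have derived the theorem of Teng and Li, in all its cases and with smaller constants, from the identities
\eqref{eq:key} and two elementary lemmas. No perturbation theorem for polar factors or singular subspaces is invoked,
and no norm needs separate treatment. The proof remains valid for complex matrices, with conjugate transposes and unitary
matrices in place of transposes and orthogonal ones. For $r<k$, the smallest factor that can replace $2+2\sqrt2$ in
\eqref{eq:eta0} lies between $2$ and $2+2\sqrt2$; we have not determined it.

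{\small
\begin{thebibliography}{10}

\bibitem{daka:1970}
C.~Davis and W.~M. Kahan.
\newblock The rotation of eigenvectors by a perturbation. {III}.
\newblock {\em SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem{li:1995}
R.-C. Li.
\newblock New perturbation bounds for the unitary polar factor.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 16:327--332, 1995.

\bibitem{li:2026}
R.-C. Li.
\newblock Approximations of extremal eigenspace and orthonormal polar factor.
\newblock arXiv:2601.04479, 2026.

\bibitem{lisu:2003}
W.~Li and W.~Sun.
\newblock New perturbation bounds for unitary polar factors.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 25(2):362--372, 2003.

\bibitem{luli:2024}
D.~Lu and R.-C. Li.
\newblock Locally unitarily invariantizable {NEPv} and convergence analysis of {SCF}.
\newblock {\em Math. Comp.}, 93(349):2291--2329, 2024. arXiv:2212.14098.

\bibitem{stsu:1990}
G.~W. Stewart and J.-G. Sun.
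\newblock {\em Matrix Perturbation Theory}.
\newblock Academic Press, Boston, 1990.

\bibitem{teli:2025}
Z.~Teng and R.-C. Li.
\newblock Variations of orthonormal basis matrices of subspaces.
\newblock {\em Numer. Algebra Control Optim.}, 15(2):444--458, 2025.
\newblock Cited with the numbering of arXiv:2304.00304.

\bibitem{wazl:2023}
L.~Wang, L.-H. Zhang, and R.-C. Li.
\newblock Trace ratio optimization with an application to multi-view learning.
\newblock {\em Math. Program.}, 201:97--131, 2023.

\bibitem{wedi:1972}
P.-{\AA}. Wedin.
\newblock Perturbation bounds in connection with singular value decomposition.
\newblock {\em BIT}, 12:99--111, 1972.

\bibitem{zhli:2015}
L.-H. Zhang and R.-C. Li.
\newblock Maximization of the sum of the trace ratio on the {Stiefel} manifold, {II}: Computation.
\newblock {\em Sci. China Math.}, 58(7):1549--1566, 2015.

\end{thebibliography}
}

\end{document}
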